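# The Price of Feedback Switching in Stochastic Switched Systems and Their Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic switched system can contract in mean square along every fixed switching signal, and still fail to contract once a controller chooses the modes after seeing the noise. We determine how large this loss can be. For systems in $\mathbb R^n$ with $m$ affine modes, i.i.d. random coefficients and dwell-time $k_d$, the worst ratio of the feedback rate to the open-loop rate is exactly the root $\beta\ge1$ of
$$\beta^{k_d}-\beta^{k_d-1}=\min\{m,n\}-1 .$$
The same holds for every moment of order at most two. For general nonlinear modes, $\min\{m,n\}$ must be replaced by $m$. This gives the least dwell-time that always turns a given open-loop rate into contraction under feedback, and hence into an error bound for finite Markov decision process (MDP) abstractions under all policies. For networks of $N$ affine subsystems with bounded dimensions and numbers of modes, the mean-square ratio is $O(\sqrt N)$. This order is attained whenever $N>k_d$. Finally, in the affine mean-square case the bound $\beta$ is certified by quadratic Lyapunov functions. That result extends to any switching automaton and sharpens the known accuracy guarantees even for deterministic matrices.

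## 1. Introduction

**Motivations.** Lavaei, Soudjani and Zamani [LSZ20] bound the distance between a stochastic switched system and its finite MDP. They assume that each mode has an incremental Lyapunov function $V_p$ that decays in expectation at a rate $\bar\kappa_p$. They also assume that $V_p\le\mu V_{p'}$ and that the dwell-time satisfies $k_d\ge\epsilon\ln\mu/\ln(1/\bar\kappa_p)+1$ for some $\epsilon>1$. Their switching signal is a control input, synthesized by feedback.

The dwell-time therefore has two tasks. It must exclude bad fixed mode sequences, and it must restrain a controller whose choices are correlated with the noise. The second task is empty in deterministic theory, where every closed-loop run is also an open-loop run. We ask:

> If a stochastic switched system contracts under all open-loop signals, how much dwell-time does feedback alone require?

The question matters whenever an abstraction is validated on fixed signals and then used for synthesis.

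**Our Contributions.** We describe switching constraints by an automaton $G$. Let $\beta_d(G)$ be the largest growth rate of the number of paths after each vertex has been cut down to at most $d$ outgoing edges.

1. For affine modes in $\mathbb R^n$ and moments of order $q\le2$, feedback increases the rate by a factor of at most $\beta_n(G)$. This is attained for every dwell-time automaton, and for every automaton with distinct edge labels (Theorems 3.5 and 3.6).
2. In that setting, an open-loop rate $\kappa<1$ guarantees contraction under feedback exactly when $(\min\{m,n\}-1)\kappa^{k_d}<1-\kappa$ (Corollary 3.7). No overshoot constant or $\mu$ enters. For nonlinear modes $m$ replaces $\min\{m,n\}$, and if the inequality is strictly reversed the finite MDP can fail with probability one.
3. For affine networks and $q\le 2$, the factor is at most $(\sum_i m_in_i)^{1/2}$. In mean square, the order $\sqrt N$ is attained for $N>k_d$ with independent local noises and local policies (Theorems 4.1 and 4.2).
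4. For affine modes and $q=2$, linear matrix inequalities certify the factor $\beta_n(G)$ (Theorem 5.1).

**Recent Works.** The closest results concern the accuracy of quadratic Lyapunov functions for deterministic matrices. In squared rates, the loss is at most $n$ [AS98, BNT05] and at most $m$ [BN05]. For switching automata, the bound $n$ is due to [PEDJ16]. The bound by the growth rate $\beta_\infty(G)$ of all paths is due to [LPJ19]. Our constant never exceeds $\min\{n,\beta_\infty(G)\}$. For dwell-time automata with $m>n\ge2$ and $k_d\ge2$ it is strictly smaller.

Matrix inequalities for dwell-time appear in [GC06], and deterministic converse Lyapunov theorems in [DT24]. Stability of jump systems with unknown time-varying transition probabilities is treated in [LuS14]. Ranade and Sahai [RaS17] measure the value of side information in scalar control with multiplicative noise. We know of no earlier sharp comparison between open-loop and noise-adapted switching.

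Several tools are borrowed:

- The nonlinear upper bound is the usual sum over all signals, as in [BN05, LPJ19].
- Our potentials are variants of the Rota–Strang norm [RoS60].
- Lemma A.1 is the total sensitivity bound (cf. [LaS10]) that follows from Lewis' position [Lew78, SZ01].
- Lemma 3.4(i) is policy iteration, as in [HM72].
- The examples of Theorem 3.6 draw on Kelly's betting model [Kel56] and Parry's chain [Par64].

## 2. Discrete-Time Stochastic Switched Systems

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\mathbf e_j$ for the standard basis vectors and $\preceq$ for the semidefinite order. A moment order $q>0$ is fixed throughout.

### 2.2. Systems, Automata and Policies

A discrete-time stochastic switched system (dt-SS) on a Borel set $X\subseteq\mathbb R^n$ evolves by
$$x(k+1)=f_{p(k)}(x(k),\varsigma(k)),\qquad p(k)\in P=\{1,\dots,m\},$$
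with measurable $f_p$ and i.i.d. noise $\varsigma(k)$. It is *affine* if $X=\mathbb R^n$ and
$$f_p(x,\varsigma)=A_p(\varsigma)x+B_p(\varsigma),\qquad \mathbb E\|A_p(\varsigma)\|^q<\infty .$$

An *automaton* $G$ is a finite directed multigraph in which every vertex has an outgoing edge. An edge $e$ has a source $s(e)$, a target $t(e)$ and a label $p(e)\in P$. The admissible signals are the label sequences of paths.

**Definition 2.1.** The dwell-time automaton $G(m,k_d)$ has vertices $(p,l)\in P\times\{0,\dots,k_d-1\}$. Its edges are

- $(p,l)\to(p,l+1)$ for $l<k_d-1$;
- a loop at each $(p,k_d-1)$;
- $(p,k_d-1)\to(p',0)$ for $p'\ne p$.

Each edge is labelled by the mode of its target.

This is the discrete part of the global MDP in [LSZ20, Definition 2.6].

**Definition 2.2.** A *policy* is a random path $e_0,e_1,\dots$ in $G$ together with a filtration $(\mathcal F_k)$ such that $e_k$ is $\mathcal F_k$-measurable, while $\varsigma(k)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. It applies the modes $p(k)=p(e_k)$. Initial states are $\mathcal F_0$-measurable.

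### 2.3. Finite Markov Decision Processes

Let $\Pi:X\to X$ send each cell of a measurable partition to a representative point, with $|\Pi(x)-x|\le\bar\delta$. Following [LSZ20], the abstraction is
$$\hat x(0)=\Pi(x(0)),\qquad \hat x(k+1)=\Pi\big(f_{p(k)}(\hat x(k),\varsigma(k))\big).$$
It is finite if the partition is finite. For unbounded $X$, the finite MDP is this process stopped when it leaves a chosen compact set. Any controller that reads the history of $x$ or $\hat x$ and respects $G$ is a policy.

## 3. Open-Loop and Feedback Contraction Rates

Let $x$ and $x'$ be trajectories with the same noise and the same modes, and put $y=x-x'$.

**Definition 3.1.** Let $b_T$ be the least constant such that $\mathbb E|y(T)|^q\le b_T\,\mathbb E|y(0)|^q$ for all initial states and all policies. Define $a_T$ in the same way using only deterministic paths. The *open-loop rate* and the *feedback rate* are
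$$\rho_{\rm o}=\limsup_{T\to\infty}a_T^{1/T},\qquad \rho_{\rm f}=\limsup_{T\to\infty}b_T^{1/T}.$$

We always assume $a_1<\infty$, which holds for affine systems. Then $a_T\le b_T\le a_1^T$. For affine systems with nonrandom $A_p$ the two rates agree. A gap therefore requires multiplicative noise or nonlinearity.

The rates govern the abstraction error. All proofs are collected in the Appendix.

**Proposition 3.2.** If $\rho_{\rm f}<1$, there is $c<\infty$ such that, for all partitions, policies, horizons $T_d$ and $\varepsilon>0$,
$$\mathbb P\Big\{\max_{k\le T_d}|x(k)-\hat x(k)|\ge\varepsilon\Big\}\le c\,(T_d+1)(\bar\delta/\varepsilon)^q. \tag{3.1}$$
If $\rho_{\rm o}<1$, such a bound holds for all deterministic admissible signals.

**Definition 3.3.** For an integer $d\ge1$, let $\beta_d(G)$ be the largest spectral radius of the adjacency matrix of a subgraph of $G$ with all out-degrees at most $d$. Let $\beta_\infty(G)$ be the spectral radius for $G$ itself.

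Thus $\ln\beta_\infty(G)$ is Shannon's capacity of the set of paths [Sha48], and $\beta_d(G)\le\min\{d,\beta_\infty(G)\}$. We write $\beta(d,k_d)$ for the unique root $\beta\ge1$ of $\beta^{k_d}-\beta^{k_d-1}=d-1$.

**Lemma 3.4.**

(i) For each $z>\beta_d(G)$ there are numbers $h_u\ge1$ such that, at every vertex $u$,
$$\sum_{s(e)=u}\theta_eh_{t(e)}\le z\,h_u\quad\text{whenever}\quad 0\le\theta_e\le1,\ \ \sum_{s(e)=u}\theta_e\le d. \tag{3.2}$$

(ii) We have $\beta_d(G(m,k_d))=\beta(\min\{m,d\},k_d)$ and $\beta(d,k_d)^{k_d}\le1+(d-1)k_d$.

**Theorem 3.5.** Let $G$ be any automaton.

(a) Every dt-SS satisfies $\rho_{\rm f}\le\beta_\infty(G)\,\rho_{\rm o}$.

(b) Every affine dt-SS in $\mathbb R^n$ satisfies $\rho_{\rm f}\le\beta_d(G)\,\rho_{\rm o}$, where $d=n$ if $q\le2$ and $d=\lceil n^{q/2}\rceil$ if $q>2$.

For $q\le2$, part (b) says that a controller can profit from at most $n$ of its options at each decision, however many it has. The next theorem shows that it can profit from all $n$. It also shows that no dimension bound holds for nonlinear modes.

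**Theorem 3.6.** Let $0<\kappa<1$.

(a) Let $q\le2$ and $n\ge1$. Let $G$ be a dwell-time automaton, or any automaton whose edges have distinct labels. There is a linear dt-SS in $\mathbb R^n$ with $\rho_{\rm o}=\kappa$ and $\rho_{\rm f}=\beta_n(G)\kappa$.

(b) Let $q>0$, let $G=G(m,k_d)$, and suppose that $\kappa\beta(m,k_d)>1$. There is a dt-SS on a finite union of compact intervals in $\mathbb R$ with $\rho_{\rm o}=\kappa$ and $\rho_{\rm f}=\beta(m,k_d)\kappa$. For every uniform partition of mesh $\bar\delta\le1$ with centers as representatives, there are an initial state and a policy reading only $\hat x(k)$ such that
$$|x(T)-\hat x(T)|\ge\tfrac12\ \text{ almost surely},\qquad T=\Big\lceil \frac{q\ln(2/\bar\delta)}{\ln(\kappa\beta(m,k_d))}\Big\rceil .$$

In both cases the open-loop rate remains $\kappa$ when all mode sequences are allowed.

The system in (b) thus satisfies (3.1) for every fixed signal, with no dwell-time at all. Yet a Markov policy that respects the dwell-time defeats its abstraction in logarithmic time.

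**Corollary 3.7.** Suppose that $\rho_{\rm o}\le\kappa<1$ at some dwell-time $k_0\le k_d$. Put $d=m$ for general systems, and $d=\min\{m,n\}$ for affine systems with $q\le2$. If
$$(d-1)\,\kappa^{k_d}<1-\kappa, \tag{3.3}$$
then $\rho_{\rm f}<1$ at dwell-time $k_d$, so (3.1) holds for all policies. If (3.3) fails, some system in the same class has open-loop rate $\kappa$ under arbitrary switching and $\rho_{\rm f}\ge1$ at dwell-time $k_d$.

For $d\ge2$, condition (3.3) reads $k_d>\ln\mu^*/\ln(1/\kappa)$ with $\mu^*=(d-1)/(1-\kappa)$. It has the shape of the condition in [LSZ20], with a universal constant in place of $\mu$.

## 4. Interconnected Switched Systems

An *affine network* consists of $N$ subsystems
$$x_i(k+1)=\sum_{j=1}^NA_{ij}(p_i(k),\varsigma(k))\,x_j(k)+B_i(p_i(k),\varsigma(k)),$$
where $x_i\in\mathbb R^{n_i}$, $p_i\in\{1,\dots,m_i\}$, and the matrices have finite $q$-th moments. Each subsystem has its own counter. The automaton of the network is therefore the product of the automata $G(m_i,k_{d_i})$.

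Counting signals bounds $\rho_{\rm f}/\rho_{\rm o}$ by a quantity exponential in $N$. Counting dimensions gives $\sum_in_i$. Both ignore the fact that $p_i$ acts only on the $i$-th block row, and this fact saves a square root.

**Theorem 4.1.** For $q\le2$, every affine network satisfies
$$\rho_{\rm f}\le\min\Big\{\Big(\sum_{i=1}^Nm_in_i\Big)^{1/2},\ \prod_{i=1}^N\beta(m_i,k_{d_i})\Big\}\,\rho_{\rm o}.$$

Here policies may be centralized and the noise may be shared between subsystems. No small-gain condition is assumed.

For the converse take $q=2$. Let $\Gamma(N,k_d)$ be the least constant such that $\rho_{\rm f}\le\Gamma\rho_{\rm o}$ for all affine networks with $m_i=2$, $n_i=3$, common dwell-time $k_d$ and independent local noises.

**Theorem 4.2.** We have
$$\frac{\sqrt N}{34}\le\Gamma(N,k_d)\le\sqrt{6N}\qquad\text{if }N>k_d,$$
$$\frac{N}{4k_d}(\ln k_d-6)\le\ln\Gamma(N,k_d)\le\frac N{k_d}\ln(1+k_d)\qquad\text{if }N\le k_d .$$
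The lower bounds are obtained with policies in which each subsystem uses only its own noise and the time index.

Once there are more subsystems than steps in the dwell-time, the counters reduce the worst ratio by at most a constant factor.

## 5. Construction of Stochastic Pseudo-Simulation Functions

In this section $q=2$ and the system is affine. Consider the matrix inequalities
$$Q_u\succ0,\qquad \mathbb E\big[A_{p(e)}^TQ_{t(e)}A_{p(e)}\big]\prec\gamma\,Q_{s(e)}\qquad\text{for all vertices }u\text{ and edges }e. \tag{5.1}$$
Let $\rho_{\rm quad}$ be the infimum of those $\gamma$ for which (5.1) is feasible.

**Theorem 5.1.** For every automaton $G$ and every affine dt-SS in $\mathbb R^n$,
$$\rho_{\rm o}\le\rho_{\rm f}\le\rho_{\rm quad}\le\beta_n(G)\,\rho_{\rm o}.$$

For the automata of Theorem 3.6(a), the constant is optimal. Relative to $\rho_{\rm o}$, no certificate that is valid under feedback has a better worst case than (5.1).

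For deterministic matrices, $\sqrt{\rho_{\rm o}}$ is the constrained joint spectral radius. Theorem 5.1 shows that (5.1) approximates it within the factor $\sqrt{\beta_n(G)}$. Under dwell-time $k_d$ this factor is at most $(1+(n-1)k_d)^{1/(2k_d)}$, for any number of modes.

**Corollary 5.2.** Consider a subsystem $x^+=A_p(\varsigma)x+B_p(\varsigma)+D_pw$ with internal input $w$ and output $x$. Suppose that for $w=0$ it has $\rho_{\rm o}\le\kappa<1$ at dwell-time $k_d$, and that (3.3) holds with $d=\min\{m,n\}$. Then there are matrices $M_{p,l}\succ0$ such that
$$V=(x-\hat x)^TM_{p,l}(x-\hat x)$$
is a stochastic pseudo-simulation function in the sense of [LSZ20, Definition 3.1]. Specifically, there are $\tilde\kappa<1$ and $c<\infty$, independent of $\bar\delta$, such that every transition of the global MDP satisfies
$$\mathbb E[V^+\mid x,\hat x,p,l,w,\hat w]\le\max\{\tilde\kappa V,\ c|w-\hat w|^2,\ c\bar\delta^2\}.$$

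## 6. Case Study

### 6.1. A Gaussian System

Let $m=n=q=2$ and $A_p(\varsigma)=\sqrt\kappa\,\varsigma\,\mathbf e_p^T$, where $\varsigma$ is standard normal in $\mathbb R^2$. Every fixed signal has rate $\kappa$. The policy that selects the coordinate of larger modulus has rate
$$\kappa\,\mathbb E\max\{\varsigma_1^2,\varsigma_2^2\}=\kappa(1+2/\pi),$$
which exceeds $1.14$ when $\kappa=0.7$. By Corollary 3.7, dwell-time $4$ restores contraction. It does so for every planar affine system with this open-loop rate, whatever its number of modes.

The table gives the least $k_d$ satisfying (3.3).

| | $d=2$ | $d=10$ | $d=100$ |
|---|---|---|---|
| $\kappa=0.7$ | 4 | 10 | 17 |
| $\kappa=0.9$ | 22 | 43 | 66 |
| $\kappa=0.99$ | 459 | 677 | 916 |

### 6.2. A Large Network

Take any affine network with the sizes of the second example in [LSZ20], namely $N=500$, $m_i=n_i=2$ and $k_d=7$. Counting signals bounds the mean-square ratio by $\beta(2,7)^{500}>10^{49}$. Counting dimensions gives $1000$. Theorem 4.1 gives $\sqrt{2000}<45$.

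## 7. Discussion

Under a dwell-time, the worst cost of feedback switching is the growth rate of the admissible signals. For affine modes and $q\le2$, only $n$ modes count towards this rate. In affine networks of subsystems of bounded size, the mean-square cost has order $\sqrt N$ once $N>k_d$.

We have not determined the optimal affine constant for $q>2$, or for general automata with repeated labels. The constants in Theorem 4.2 are not optimized. The sharpness of Theorem 5.1 uses random matrices, and we do not claim it for deterministic ones.

## 8. Appendix

**Proof of Proposition 3.2.** Let $x^{(j)}$ be the concrete trajectory started at time $j$ from $\hat x(j)$, with the given noise and modes. Put $x^{(-1)}=x$. At time $j$, the states of $x^{(j)}$ and $x^{(j-1)}$ are $\mathcal F_j$-measurable and at most $\bar\delta$ apart. Hence
$$\hat x(k)-x(k)=\sum_{j=0}^k\big(x^{(j)}(k)-x^{(j-1)}(k)\big),\qquad \mathbb E|x^{(j)}(k)-x^{(j-1)}(k)|^q\le b_{k-j}\bar\delta^q .$$
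The sequence $b_j$ decays geometrically. Use Minkowski's inequality if $q\ge1$, and subadditivity of $|\cdot|^q$ if $q<1$. This gives $\mathbb E|x(k)-\hat x(k)|^q\le c\bar\delta^q$. Markov's inequality and a union bound yield (3.1). For a deterministic signal, replace $b_j$ by $a_j$. ∎

**Proof of Lemma 3.4.** (i) For a spanning subgraph $H$ with out-degrees at most $d$ and adjacency matrix $R_H$, put
$$h^H=\sum_{j\ge0}(R_H/z)^j\mathbf 1=\mathbf 1+R_Hh^H/z .$$
Choose $H$ to maximize the sum of the entries of $h^H$, and set $h=h^H$.

Suppose that some set $S$ of at most $d$ edges leaving $u$ has $\sum_{e\in S}h_{t(e)}>(R_Hh)_u$. Let $H'$ be $H$ with its edges out of $u$ replaced by $S$. Then
$$h^{H'}-h=\sum_{j\ge0}(R_{H'}/z)^j\,(R_{H'}-R_H)h/z$$
is nonnegative and nonzero, contradicting the choice of $H$. Thus $\sum_{e\in S}h_{t(e)}\le z(h_u-1)$ for every such $S$. The vectors $\theta$ in (3.2) are convex combinations of indicators of such sets, so (3.2) follows.

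(ii) Let $d'=\min\{m,d\}$, $\beta=\beta(d',k_d)$ and $h_{(p,l)}=\beta^l$. If $l<k_d-1$, the only successor of $(p,l)$ has weight $\beta h_{(p,l)}$. If $l=k_d-1$, the $d'$ heaviest successors have total weight $\beta^{k_d-1}+d'-1=\beta h_{(p,l)}$. So $R_Hh\le\beta h$ for every admissible $H$, with equality when the heaviest successors are kept. This proves the formula.

A path of length $k_d$ in $G(d,k_d)$ contains at most one switch. At most $1+(d-1)k_d$ such paths therefore leave any vertex, which proves the inequality. ∎

**Lemma A.1.** Let $\nu=\sum_e\nu_e$ be a finite sum of finite measures on $\mathbb R^n$ with finite $q$-th moments. There are $\theta_e\in[0,1]$ with $\sum_e\theta_e\le n^{\max\{1,q/2\}}$ such that, for every matrix $B$ with $n$ columns,
$$\int|By|^q\,d\nu_e\le\theta_e\int|By|^q\,d\nu .$$

*Proof.* Restrict to the span of the support of $\nu$, and identify it with $\mathbb R^r$. The case $r=0$ is trivial.

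The function $L\mapsto\int|Ly|^qd\nu$ is continuous, homogeneous and positive for $L\ne0$. It therefore attains a minimum on $\{\det L=1\}$. At a minimizer, differentiate along $\exp(tH)L$ for symmetric traceless $H$. The derivative of the integrand is dominated by a multiple of $|y|^q$. It follows that $\int|Ly|^{q-2}(Ly)(Ly)^Td\nu$ is a positive multiple of the identity, where the integrand is read as $0$ at $y=0$.

The claim is invariant under linear changes of coordinates. We may thus assume
$$\int|y|^{q-2}yy^T\,d\nu=I,\qquad\text{and hence}\qquad\int|y|^q\,d\nu=r .$$
For a unit vector $a$ we then have $1=\int|y|^{q-2}(a^Ty)^2d\nu$. If $q\le2$, the right side is at most $\int|a^Ty|^qd\nu$. If $q>2$, Hölder's inequality bounds it by $r^{1-2/q}(\int|a^Ty|^qd\nu)^{2/q}$. In both cases
$$c\int|a^Ty|^q\,d\nu\ge1,\qquad c=r^{\max\{0,\,q/2-1\}} .$$

Put $\theta_e=\min\{1,\ c\int|y|^qd\nu_e\}$. Then $\sum_e\theta_e\le cr$. Since $|a^Ty|\le|y|$ and $\nu_e\le\nu$, we get $\int|a^Ty|^qd\nu_e\le\theta_e\int|a^Ty|^qd\nu$ for unit $a$, and hence for all $a$. Finally, take $a=B^Tg$ with $g$ standard normal and average over $g$. ∎

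**Proof of Theorem 3.5.** In case (a), let $d$ be the largest out-degree, so that $\beta_d(G)=\beta_\infty(G)$. Fix $\lambda>\rho_{\rm o}$ and $z>\beta_d(G)$. Take $h$ from Lemma 3.4, and take $C$ with $a_T\le C\lambda^T$ for all $T$.

For a path $\omega$, let $c_\omega(x,x')$ be the value of $\mathbb E|y(|\omega|)|^q$ when $\omega$ is applied in open loop from $(x,x')$. For a vertex $u$ and a finite measure $\nu$ on $X\times X$, define
$$\mathcal N_u(\nu)=\sup_\omega\lambda^{-|\omega|}\int c_\omega\,d\nu ,$$
where $\omega$ ranges over the paths starting at $u$, including the empty path. Then
$$\int|x-x'|^q\,d\nu\le\mathcal N_u(\nu)\le C\int|x-x'|^q\,d\nu .$$

Fix a policy and initial states with $\mathbb E|y(0)|^q<\infty$. Let $\omega$ be a path of length $T$ ending at $u$. Let $\nu_\omega$ be the law of $(x(T),x'(T))$ restricted to the event that the policy begins with $\omega$. For $T=0$ this event is $s(e_0)=u$. Split $\nu_\omega=\sum_e\nu_{\omega,e}$ according to the next edge $e_T$.

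There are $\theta_e\in[0,1]$ with $\sum_e\theta_e\le d$ and
$$\mathcal N_u(\nu_{\omega,e})\le\theta_e\,\mathcal N_u(\nu_\omega).$$
In case (a), take $\theta_e=1$. In case (b), each $c_{\omega'}(x,x')$ equals $\mathbb E|B(x-x')|^q$ for a random matrix $B$, so Lemma A.1 applies to the laws of $x-x'$.

Since $\varsigma(T)$ is independent of $\mathcal F_T$, we have $\int c_{\omega'}\,d\nu_{\omega e}=\int c_{e\omega'}\,d\nu_{\omega,e}$ for every path $\omega'$ from $t(e)$. Therefore
$$\mathcal N_{t(e)}(\nu_{\omega e})\le\lambda\,\mathcal N_u(\nu_{\omega,e})\le\lambda\theta_e\,\mathcal N_u(\nu_\omega).$$

Let $S_T=\sum_{|\omega|=T}h_{t(\omega)}\mathcal N_{t(\omega)}(\nu_\omega)$, where $t(\omega)$ is the final vertex of $\omega$. By (3.2), $S_{T+1}\le\lambda zS_T$. Thus
$$\mathbb E|y(T)|^q\le S_T\le C\big(\max_uh_u\big)(\lambda z)^T\,\mathbb E|y(0)|^q .$$
Let $\lambda$ decrease to $\rho_{\rm o}$ and $z$ decrease to $\beta_d(G)$. ∎

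**Proof of Theorem 3.6.** (a) Choose a subgraph $H$ of spectral radius $\beta_n(G)$ and a map $j:P\to\{1,\dots,n\}$ such that the edges of $H$ leaving any one vertex have distinct values of $j(p(e))$. If all labels are distinct, take an optimal subgraph and number its edges at each vertex. For $G(m,k_d)$, take $H=G(\min\{m,n\},k_d)$ and $j(p)=\min\{p,n\}$.

Let $\varsigma$ be uniform on $\{1,\dots,n\}$, and set
$$A_p(\varsigma)=(\kappa n)^{1/q}\,\mathbf e_\varsigma\mathbf e_{j(p)}^T .$$
For any fixed mode sequence, $y(T)$ vanishes unless $\varsigma(k-1)=j(p(k))$ for all $1\le k<T$. This event has probability $n^{1-T}$. Hence $a_T\le n\kappa^T$, even without the constraint $G$.

Let $u$ be a vertex at which a nonnegative Perron eigenvector of $H$ is largest. At least $\beta_n(G)^T$ paths of length $T$ in $H$ start at $u$. Start there with $y(0)=\mathbf e_{\varsigma(-1)}$, where $\varsigma(-1)$ is an additional uniform variable. At time $k$, take the edge of $H$ with $j(p(e))=\varsigma(k-1)$ if there is one, and any edge otherwise.

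Each of these paths is matched with probability $n^{-T}$. The matching events are disjoint, and on each of them $|y(T)|^q=(\kappa n)^T$. So $\rho_{\rm f}\ge\kappa\beta_n(G)$. Theorem 3.5(b) now forces both equalities.

(b) Write $\beta=\beta(m,k_d)$ and $\alpha=(\kappa\beta)^{1/q}>1$. With $h_{(p,l)}=\beta^l$, the numbers $h_v/(\beta h_u)$ on the edges $u\to v$ are transition probabilities on $G$.

Let $X$ consist of a point $\bot$ and one unit interval for each vertex, placed in $\mathbb R$ at mutual distances of at least $1$. Denote the points of the intervals by $(u,r)$ with $r\in[0,1]$. If $p$ is the mode of $u$, let
$$f_p((u,r),\varsigma)=(v,\min\{1,\alpha r\}),$$
where $v=v(u,\varsigma)$ has the above transition law. In all other cases, let $f_p=\bot$.

Fix any mode sequence. The successors of a vertex have distinct modes. A trajectory therefore avoids $\bot$ up to time $T$ only if its first $T-1$ vertex transitions follow one prescribed path. This has probability at most $\beta^{k_d-T}$.

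Two trajectories starting in the same interval always share their vertex, so
$$\mathbb E|y(T)|^q\le\beta^{k_d-T}\alpha^{qT}|y(0)|^q=\beta^{k_d}\kappa^T|y(0)|^q .$$
If they start in different components, then $|y(0)|\ge1$ and $\mathbb E|y(T)|^q\le2\beta^{k_d-T}(\operatorname{diam}X)^q$. Since $1/\beta<\kappa$, the open-loop rate is at most $\kappa$, even under arbitrary switching.

Now start in the interval of the vertex $(1,0)$, and always apply the mode of the current vertex. Both $x(k)$ and $\hat x(k)$ lie in the interval of that vertex. So this policy reads only $\hat x(k)$, and it respects the dwell-time. It gives $r(k)=\min\{1,\alpha^kr(0)\}$. Hence $\rho_{\rm f}\ge\kappa\beta$, and Theorem 3.5(a) gives both equalities.

The initial values $r(0)=0$ and $r(0)=\bar\delta/2$ lie in the same cell and produce the same nonrandom sequence $\hat r(k)$. At the stated time $T$, their concrete values are $0$ and $1$. One of these is at distance at least $1/2$ from $\hat r(T)$. ∎

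**Proof of Corollary 3.7.** Increasing the dwell-time removes signals, so $\rho_{\rm o}\le\kappa$ at $k_d$. The function $z^{k_d}-z^{k_d-1}$ increases on $[1,\infty)$. Evaluating it at $z=1/\kappa$ shows that (3.3) is equivalent to $\kappa\beta(d,k_d)<1$. Apply Lemma 3.4(ii), Theorem 3.5 and Proposition 3.2. For the converse use Theorem 3.6(a), taking $n=m$ for the general class. ∎

**Proof of Theorem 4.1.** The adjacency matrix of the product automaton $G$ is a Kronecker product. The second bound therefore follows from Theorem 3.5(a).

For the first bound, let $D=\sum_im_in_i$. Let $L(\varsigma)$ be the linear map that computes the update of every subsystem in each of its modes:
$$L(\varsigma)y=\Big(\sum_jA_{ij}(c,\varsigma)y_j\Big)_{i\le N,\ c\le m_i}\in\mathbb R^D .$$
The network matrix factors as $A_p(\varsigma)=S_pL(\varsigma)$, where the nonrandom matrix $S_p$ selects the blocks $(i,p_i)$. Put $\zeta(j)=L(\varsigma(2j))\,y(2j)$. Then
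$$\zeta(j+1)=L(\varsigma(2j+2))\,A_{p(2j+1)}(\varsigma(2j+1))\,S_{p(2j)}\,\zeta(j).$$

This is a linear dt-SS in $\mathbb R^D$ with i.i.d. noise $(\varsigma(2j+1),\varsigma(2j+2))$. The edges of its automaton are the paths of length two in $G$. Both $\zeta(j)$ and $(e_{2j},e_{2j+1})$ are $\mathcal F_{2j+1}$-measurable, and the noise pair is independent of $\mathcal F_{2j+1}$. Every policy of the network is thus a policy of the new system, with filtration $(\mathcal F_{2j+1})_j$.

An open-loop product of $T$ new matrices consists of one selection, then $2T-1$ network matrices along a path of $G$, and then one independent factor $L$. Its $q$-th moment gain is at most $a_{2T-1}\mathbb E\|L\|^q$. The new open-loop rate is therefore at most $\rho_{\rm o}^2$. By Theorem 3.5(b), the new feedback rate is at most $D\rho_{\rm o}^2$.

Finally, we have
$$\mathbb E|\zeta(0)|^q\le\mathbb E\|L\|^q\,\mathbb E|y(0)|^q,\qquad |y(2j+1)|\le|\zeta(j)|,\qquad \mathbb E|y(2j+2)|^q\le a_1\mathbb E|y(2j+1)|^q .$$
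Hence $\rho_{\rm f}^2\le D\rho_{\rm o}^2$. ∎

**Proof of Theorem 4.2.** The upper bounds follow from Theorem 4.1 and Lemma 3.4(ii).

*The network.* Subsystem $i$ has state $(g_i^1,g_i^2,o_i)$. Put $r=\sum_io_i$. For a parameter $\chi\in\{0,1\}$, define
$$g_i^c(k+1)=\big(\mathbf 1_{\{p_i(k)=c\}}\varsigma_i(k)+\chi\mathbf 1_{\{i=1\}}\big)\,r(k),\qquad o_i(k+1)=g_i^{\,3-p_i(k)}(k).$$
The variables $\varsigma_i(k)$ are i.i.d. and symmetric, with variance $v$. Let $I_k$ be the set of subsystems that switch at time $k$. Then
$$r(k+2)=\Big(\chi+\sum_{i\in I_{k+1}}\varsigma_i(k)\Big)r(k). \tag{A.1}$$

For a fixed signal, $\mathbb E\,r(k+2)^2=(\chi+v|I_{k+1}|)\,\mathbb E\,r(k)^2$. Also $\sum_{k\le T}|I_k|\le N(T/k_d+1)$. Every state coordinate at a time $k\ge2$ is $r(k-1)$ or $r(k-2)$ times an independent factor of bounded second moment. The arithmetic–geometric mean inequality, applied separately to even and odd times, gives
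$$\rho_{\rm o}\le(\chi+2vN/k_d)^{1/2}. \tag{A.2}$$

Call the passage from time $2j$ to time $2j+2$ a *round*. In a round, subsystem $i$ sees $\varsigma_i(2j)$ and may then switch at time $2j+1$. Start with $r(0)=1$ and with all counters permitting a switch. Let $J=\lceil k_d/2\rceil$. We use the elementary bound
$$(a)_b:=a(a-1)\cdots(a-b+1)\ge(a/3)^b\qquad(1\le b\le a).$$

*The case $N>k_d$.* Take $\chi=0$. Let $\varsigma_i$ equal each of $\pm1$ with probability $1/(2k_d)$, and $0$ otherwise. By (A.2), $\rho_{\rm o}\le\sqrt{2N}/k_d$.

Form two disjoint groups of $N'=\lfloor N/2\rfloor\ge J$ subsystems. The groups are active alternately, each for a window of $J$ rounds. An active subsystem switches in the first round $\tau_i$ of the window in which its noise equals $1$, if there is such a round. It makes no other switch. This respects the dwell-time. For $1\le j\le J$,
$$\mathbb P(\tau_i=j)=\frac1{2k_d}\Big(1-\frac1{2k_d}\Big)^{j-1}\ge\frac3{8k_d}.$$

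By (A.1), each window multiplies $r$ by an independent copy of $Z=\prod_{j\le J}\#\{i:\tau_i=j\}$. Expanding this product over distinct subsystems gives
$$\mathbb EZ\ge(N')_J\Big(\frac3{8k_d}\Big)^J\ge\Big(\frac{N'}{8k_d}\Big)^J .$$
A window lasts $2J$ steps and $\mathbb EZ^2\ge(\mathbb EZ)^2$. So $\rho_{\rm f}\ge N'/(8k_d)\ge N/(24k_d)$. It follows that $\Gamma\ge\sqrt N/(24\sqrt2)\ge\sqrt N/34$.

*The case $N\le k_d$.* Since $\Gamma\ge1$, we may assume $\ln k_d>6$. Take $\chi=1$. Let $\varsigma_i$ equal each of $\pm\eta^{-1/2}$ with probability $\eta/2$, and $0$ otherwise. By (A.2), $\ln\rho_{\rm o}\le N/k_d$.

Divide time into periods of $k_d$ rounds. Among the first $J$ rounds of a period, subsystem $i$ switches in the first round $\tau_i$ in which its noise is nonzero, if there is one. It makes no other switch, so the dwell-time is respected.

Let $Z$ be the factor by which a period multiplies $r$. Given the $\tau_i$, the signs of the noises are independent and symmetric. With $b=\min\{N,J\}\ge N/2$, this gives
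$$\mathbb EZ^2=\mathbb E\prod_{j\le J}\big(1+\eta^{-1}\#\{i:\tau_i=j\}\big)\ge(J)_b\,(1-\eta)^{Jb}.$$
Here we kept only the terms that assign the subsystems $1,\dots,b$ to distinct rounds. Periods are independent and last $2k_d$ steps, and $(J)_b\ge(k_d/6)^{N/2}$. Letting $\eta\to0$, we obtain
$$\ln\Gamma\ge\frac N{4k_d}\ln\frac{k_d}6-\frac N{k_d}\ge\frac N{4k_d}(\ln k_d-6).\qquad∎$$

**Proof of Theorem 5.1.** If (5.1) holds, then under every policy $\mathbb E[y(k)^TQ_{s(e_k)}y(k)]$ grows by a factor of at most $\gamma$ per step. Hence $\rho_{\rm f}\le\rho_{\rm quad}$.

Now suppose that (5.1) is infeasible for some $\gamma>0$. Write $\Phi_e(Y)=\mathbb E[A_{p(e)}YA_{p(e)}^T]$. By the theorem of alternatives for strict homogeneous matrix inequalities, there are $Y_e\succeq0$ and $Z_v\succeq0$, not all zero, such that at every vertex $v$,
$$Z_v+\gamma W_v=\sum_{t(e)=v}\Phi_e(Y_e),\qquad W_v:=\sum_{s(e)=v}Y_e. \tag{A.3}$$
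Some $Y_e$ is nonzero, since otherwise all $Z_v$ would vanish as well.

For an edge $e$ leaving $u$, let $\theta_e$ be the largest eigenvalue of $W_u^{-1/2}Y_eW_u^{-1/2}$, using the pseudo-inverse. Then $Y_e\preceq\theta_eW_u$. The matrices $W_u^{-1/2}Y_eW_u^{-1/2}$ are positive semidefinite and sum to an orthogonal projection. So $0\le\theta_e\le1$ and $\sum_{s(e)=u}\theta_e\le n$.

Fix $\lambda>\rho_{\rm o}$ and $z>\beta_n(G)$, and take $h$ from Lemma 3.4. For $Y\succeq0$ put
$$\mathcal N_u(Y)=\sup_\omega\lambda^{-|\omega|}\operatorname{tr}\Phi_\omega(Y),$$
where $\omega$ ranges over the paths from $u$ and $\Phi_\omega$ is the composition along $\omega$. This function is finite, monotone, subadditive and positively homogeneous. It satisfies $\mathcal N_u(Y)\ge\operatorname{tr}Y$ and $\mathcal N_{t(e)}(\Phi_e(Y))\le\lambda\mathcal N_{s(e)}(Y)$.

Apply $\mathcal N_v$ to (A.3), multiply by $h_v$, and sum over $v$. Using (3.2), we get
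$$\gamma\sum_vh_v\mathcal N_v(W_v)\le\lambda\sum_e\theta_eh_{t(e)}\,\mathcal N_{s(e)}(W_{s(e)})\le\lambda z\sum_uh_u\mathcal N_u(W_u).$$
The sum is positive, so $\gamma\le\lambda z$. Hence (5.1) is feasible for every $\gamma>\beta_n(G)\rho_{\rm o}$. ∎

**Proof of Corollary 5.2.** By (3.3) and Theorem 5.1, the inequalities (5.1) have a solution with $\gamma<1$. For $u=(p,l)$ put
$$M_u=\gamma^{-1}\mathbb E[A_p^TQ_uA_p]+\epsilon I .$$
For small $\epsilon>0$, strictness of (5.1) gives $M_v\preceq Q_u$ on every edge $u\to v$.

The next error is $A_p(x-\hat x)+D_p(w-\hat w)$ plus a rounding term of norm at most $\bar\delta$. Young's inequality gives, for every $\pi>0$,
$$\mathbb E[V^+\mid x,\hat x,p,l,w,\hat w]\le(1+\pi)\gamma V+c_\pi|w-\hat w|^2+c_\pi\bar\delta^2 .$$
Choose $\pi$ and $\vartheta$ with $(1+\pi)\gamma<\vartheta<1$. The claim follows from
$$s_1+s_2+s_3\le\max\Big\{\frac{s_1}\vartheta,\ \frac{2s_2}{1-\vartheta},\ \frac{2s_3}{1-\vartheta}\Big\}\qquad(s_1,s_2,s_3\ge0),$$
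together with the lower bound $V\ge\epsilon|x-\hat x|^2$. ∎
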